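\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dark}{Dark}
\DeclareMathOperator{\conv}{conv}

\title{A short proof of the mixed-integer bounds\\ for polarization on compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rolfes, Sch\"uler and Zimmermann enclosed the maximal polarization of a compact set between the values of two mixed-integer linear programs and studied the convergence of these bounds. We give a shorter proof, in which the two programs are compared with each other. The resulting estimate replaces all separate convergence arguments and gives an explicit error bound. The bounds are proved in full generality. Convergence is proved under a uniformity condition which the original proofs use implicitly, and an example shows that it can fail otherwise. We also give a short proof that a locally optimal configuration lies in the convex hull of its darkest points.
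\end{abstract}

\noindent\textbf{Keywords:} maximal polarization, mixed integer programming, discretization

\noindent\textbf{MSC Classification:} 31C20, 90C11, 90C34

\section{Introduction}

A room lit by $N$ lamps is only as well lit as its dimmest spot. The maximal polarization problem asks for the placement of the lamps that is best by this standard.

To be precise, let $A\subset\R^n$ be nonempty and compact, let $f:\R_+\to\R_+$ be continuous and strictly decreasing on $\R_+=[0,\infty)$, and put $K(c,p)=f(\|c-p\|)$ with the Euclidean norm. A \emph{configuration} is a tuple $C=(c_1,\dots,c_N)$ of points of $\R^n$, repetitions being allowed. Its \emph{potential} at $p$ and its \emph{polarization} on a nonempty compact set $Y\subset A$ are
\[
U(p,C)=\sum_{i=1}^N K(c_i,p),\qquad P_Y(C)=\min_{p\in Y}U(p,C).
\]
The points of $A$ at which $P_A(C)$ is attained form the compact set $\dark_A(C)$ of \emph{darkest points}. The \emph{maximal polarization} of $A$ is
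\begin{equation}\label{eq:problem}
\Pol(A)=\sup_{C\in(\R^n)^N}P_A(C).
\end{equation}

An introduction to the subject is given in \cite[Ch.~14]{BHS}. The literature includes optimal configurations on the circle (e.g.\ \cite{HKS}), inequalities for Riesz potentials (e.g.\ \cite{ES}) and asymptotics for large $N$ (e.g.\ \cite{HPS}). For fixed $N$, Rolfes, Sch\"uler and Zimmermann \cite{RSZ} constructed two mixed-integer linear programs (MIPs) on finite samples. Their main result is a chain of inequalities placing $\Pol(A)$ between the two optimal values \cite[Theorem~3.5]{RSZ}, together with convergence as the samples are refined \cite[Theorems~3.8 and~3.9]{RSZ}. Our citations of \cite{RSZ}, and our comments on it, refer to the arXiv version.

Their proof, the only one we know of, has three stages. A theorem on darkest points confines the lamps to $\conv A$. Two lemmas on rounding to the samples then give the chain. Finally, the four links of the chain are treated one at a time: two by feasibility and optimality arguments along subsequences, adapted from Shapiro \cite{Sha}, and two in remarks.

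We keep the programs and the two rounding steps of \cite{RSZ}; each step takes two lines once the objective variable is eliminated. The first stage is replaced by a nearest-point projection, as in \cite[Proposition~1.7]{HPS}, which extends a theorem of Fej\'er \cite{Fej}. The main saving is in the third stage. The two MIPs differ only in their coefficients, so the ends of the chain can be compared directly, and this controls all four links at once. Estimating a max-min value on finite nets is a classical idea in game theory (cf.\ \cite{Wal}), and discretization errors of semi-infinite programs are studied in \cite{Sti}. Our proofs use no result from the works cited, only elementary facts about compact convex sets.

\medskip

In Section~\ref{sec:dark} we shorten the proof of the theorem on darkest points; the later sections do not depend on it. Section~\ref{sec:mip} contains the bounds (Theorem~\ref{thm:main}) and their convergence (Theorem~\ref{thm:conv}). In Section~\ref{sec:examples} we evaluate the error term. We also show there that \cite[Theorems~3.8 and~3.9]{RSZ} need a hypothesis which is used in their proofs but missing from their statements.

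\section{Darkest points and local optimality}\label{sec:dark}

The following necessary condition is \cite[Theorem~2.1]{RSZ}. The original proof builds a better configuration and estimates its potential separately on the two sides of a hyperplane. We avoid the case distinction by following a darkest point of the \emph{perturbed} configuration, a device familiar from Danskin's theorem \cite{Dan}.

\begin{theorem}\label{thm:dark}
Every point of a local maximizer $C$ of $P_A$ belongs to $\conv\dark_A(C)$.
\end{theorem}

\begin{proof}
Fix a point $c$ of $C$ and a vector $a\in\R^n$. Obtain $C_t$ by moving this one point to $c+ta$, and choose $p_t\in\dark_A(C_t)$. For small $t>0$,
\[
U(p_t,C_t)=P_A(C_t)\le P_A(C)\le U(p_t,C).
\]
The outer sums differ in one term only and $f$ is strictly decreasing. Hence $\|p_t-c-ta\|\ge\|p_t-c\|$, that is, $2a^\top(p_t-c)\le t\|a\|^2$. Let $t\to0$ along a sequence on which $p_t$ converges to some $p\in A$. Then $U(p,C)\le P_A(C)$, so $p\in\dark_A(C)$, and $a^\top p\le a^\top c$. As $a$ was arbitrary, no hyperplane strictly separates $c$ from the compact convex set $\conv\dark_A(C)$.
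\end{proof}

\section{A direct approach to the MIP bounds}\label{sec:mip}

In this section $f$ only has to be continuous and non-increasing. For nonempty compact sets $X\subset\conv A$ and $Y\subset A$ let
\[
\Pol(X,Y)=\max_{C\in X^N}P_Y(C)
\]
be the best illumination of $Y$ by lamps in $X$. This is the two-plate problem of \cite{HPS}. The maximum exists because $P_Y$ is continuous. It can only increase when $X$ grows or $Y$ shrinks.

If $c'$ is the point of $\conv A$ nearest to $c\in\R^n$, then every $p\in A$ satisfies $(c-c')^\top(p-c')\le0$ and hence $\|c'-p\|\le\|c-p\|$. Projecting the lamps to $\conv A$ therefore makes no point of $A$ darker, and
\begin{equation}\label{eq:hull}
\Pol(A)=\Pol(\conv A,A).
\end{equation}

\subsection{The MIP hierarchy}

We first recall the ingredients of the two programs.

\begin{definition}[{\cite[Definition~3.1]{RSZ}}]\label{def:control}
A \emph{family of control functions} consists of continuous non-decreasing functions $g_{c,p}:\R_+\to\R_+$ with $g_{c,p}(0)=0$ such that
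\[
|K(c,p)-K(c',p)|\le g_{c,p}(\|c-c'\|),\qquad
|K(c,p)-K(c,p')|\le g_{c,p}(\|p-p'\|)
\]
for all $c,c'\in\conv A$ and $p,p'\in A$.
\end{definition}

For $\eps\ge0$, an \emph{$\eps$-net} of a set $Z$ is a finite subset of $Z$ that has a point at distance at most $\eps$ from each point of $Z$. In particular, a finite set is a $0$-net of itself.

Fix a family of control functions, an $\eps_\Lambda$-net $\Lambda$ of $X$ and an $\eps_\Gamma$-net $\Gamma$ of $Y$. For $c\in\Lambda$ and $p\in\Gamma$ put
\[
K^-(c,p)=K(c,p)-g_{c,p}(\eps_\Gamma),\qquad
K^+(c,p)=K(c,p)+g_{c,p}(\eps_\Lambda).
\]
The lower ($-$) and the upper ($+$) program are
\begin{equation}\label{eq:mip}
\begin{aligned}
v^\pm=\max\ \ & x\\
& y\in\{0,\dots,N\}^\Lambda,\quad \sum_{c\in\Lambda}y_c=N,\\
& x\le\sum_{c\in\Lambda}y_c\,K^\pm(c,p)\quad\text{for all }p\in\Gamma.
\end{aligned}
\end{equation}
We write a solution as $(x,C)$, where $C\in\Lambda^N$ lists each $c\in\Lambda$ exactly $y_c$ times. The difference between the two programs is measured by
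\[
\delta=N\max_{c\in\Lambda,\ p\in\Gamma}\bigl(g_{c,p}(\eps_\Lambda)+g_{c,p}(\eps_\Gamma)\bigr).
\]

\begin{theorem}\label{thm:main}
For every family of control functions and all nets as above,
\begin{equation}\label{eq:chain}
v^-\ \le\ \Pol(\Lambda,Y)\ \le\ \Pol(X,Y)\ \le\ \Pol(X,\Gamma)\ \le\ v^+\ \le\ v^-+\delta .
\end{equation}
If $(x,C)$ is feasible for the lower program, then $P_Y(C)\ge x$. If it is feasible for the upper program, then $P_Y(C)\ge x-\delta$.
\end{theorem}

\begin{proof}
For $C\in\Lambda^N$ the largest feasible $x$ is $\Phi^\pm(C)=\min_{p\in\Gamma}\sum_iK^\pm(c_i,p)$, so $v^\pm=\max_C\Phi^\pm(C)$. We have
\begin{equation}\label{eq:key}
\Phi^+(C)-\delta\ \le\ \Phi^-(C)\ \le\ P_Y(C).
\end{equation}
The first inequality holds because $K^+-K^-\le\delta/N$. For the second, given $p'\in Y$, take $p\in\Gamma$ within $\eps_\Gamma$ of $p'$ and sum the inequalities $K^-(c_i,p)\le K(c_i,p')$ from Definition~\ref{def:control}. Now \eqref{eq:key} gives both claims on feasible solutions and, on maximizing over $C$, the first and last inequality of \eqref{eq:chain}.

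The second and third follow from $\Lambda\subset X$ and $\Gamma\subset Y$. For the fourth, given $C'\in X^N$, take $c_i\in\Lambda$ within $\eps_\Lambda$ of $c_i'$. By Definition~\ref{def:control}, $K(c_i',p)\le K^+(c_i,p)$ for all $p\in\Gamma$, so $P_\Gamma(C')\le\Phi^+(C)\le v^+$.
\end{proof}

Take $X=\conv A$ and $Y=A$. By \eqref{eq:hull}, the first five terms of \eqref{eq:chain} are then exactly the quantities (6a)--(6e) of \cite{RSZ}. This proves \cite[Theorem~3.5]{RSZ} with no additional assumption.

The same proof covers the binary variant \cite[Proposition~3.7]{RSZ}. If every point of $X$ has $N$ distinct points of $\Lambda$ within distance $\eps_\Lambda$, then in the last step each $c_i$ can be chosen different from the earlier ones. Theorem~\ref{thm:main} then holds with $y\in\{0,1\}^\Lambda$ in both programs.

\subsection{Convergence}

Keep $X$, $Y$ and the control functions fixed. Consider a sequence of pairs of nets $\Lambda_k$, $\Gamma_k$, with error terms $\delta_k$.

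\begin{theorem}\label{thm:conv}
Let $(x_k,C_k)$ be an optimal solution of either program for the $k$-th pair of nets. Then
\[
|x_k-\Pol(X,Y)|\le\delta_k\qquad\text{and}\qquad P_Y(C_k)\ge\Pol(X,Y)-\delta_k .
\]
If $\delta_k\to0$, then $x_k\to\Pol(X,Y)$, and every accumulation point of $(C_k)$ maximizes $P_Y$ on $X^N$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, the numbers $x_k$, $P_Y(C_k)$ and $\Pol(X,Y)$ all lie in $[v_k^+-\delta_k,\,v_k^+]$. The claim on accumulation points follows because $P_Y$ is continuous and $X^N$ is closed.
\end{proof}

The convergence results of \cite{RSZ} correspond to three choices of $X$ and $Y$.
\begin{enumerate}
\item Fix $\Lambda$, take $X=\Lambda$, $\eps_\Lambda=0$, $Y=A$, and let $\eps_\Gamma\to0$. Then $\delta_k\to0$ provided that $\sup_{p\in A}g_{c,p}(\eps)\to0$ as $\eps\to0$ for each $c\in\Lambda$. The lower program does not involve $\eps_\Lambda$, and accumulation points of its optimal solutions are optimal for $\Pol(\Lambda,A)$. This is \cite[Theorem~3.8]{RSZ}.
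\item Fix $\Gamma$, take $Y=\Gamma$, $\eps_\Gamma=0$, $X=\conv A$, and let $\eps_\Lambda\to0$. Then $\delta_k\to0$ provided that $\sup_{c\in\conv A}g_{c,p}(\eps)\to0$ for each $p\in\Gamma$. The upper program does not involve $\eps_\Gamma$, and accumulation points of its optimal solutions are optimal for $\Pol(\conv A,\Gamma)$. This is \cite[Theorem~3.9]{RSZ}.
\item Take $X=\conv A$, $Y=A$, and let both widths tend to $0$, at any relative speed. Provided that $\sup_{c,p}g_{c,p}(\eps)\to0$, every term of \eqref{eq:chain} tends to $\Pol(A)$, and accumulation points of the optimal configurations of either program solve \eqref{eq:problem}.
\end{enumerate}
The provisos in 1 and 2 are used in the original proofs as well, where these suprema are asserted to be continuous in $\eps$ and to vanish at $0$. We show next that all three provisos hold for the control functions proposed in \cite{RSZ}, and that none of them can be omitted.

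\section{Examples}\label{sec:examples}

We begin with the family of \cite[Proposition~3.2]{RSZ}. With $r=\|c-p\|$ it reads
\begin{align*}
g_{c,p}(\eps)&=\max\bigl\{f(r)-f(r+\eps),\ f(\max\{r-\eps,0\})-f(r)\bigr\}\\
&=\max\bigl\{|f(r)-f(s)|\ :\ s\ge0,\ |r-s|\le\eps\bigr\}.
\end{align*}
The first expression shows continuity. The second, with the triangle inequality, gives the other requirements of Definition~\ref{def:control}. It also shows that $g_{c,p}\le\omega$, where
\[
\omega(\eps)=\sup\{|f(r)-f(s)|\ :\ r,s\ge0,\ |r-s|\le\eps\}.
\]
Since $f$ is continuous and has a finite limit at infinity, it is uniformly continuous, so $\omega(\eps)\to0$ as $\eps\to0$. Thus all three provisos hold, and
\begin{equation}\label{eq:rate}
\delta\le N\bigl(\omega(\eps_\Lambda)+\omega(\eps_\Gamma)\bigr).
\end{equation}
For a Gaussian $f(r)=e^{-ar^2}$ this is at most $N\sqrt{2a/e}\,(\eps_\Lambda+\eps_\Gamma)$. The other family mentioned in \cite{RSZ}, $g_{c,p}(\eps)=L\eps$ for a Lipschitz constant $L$, plainly satisfies the provisos too.

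\medskip

Definition~\ref{def:control} alone does not guarantee convergence. Let $A=[0,1]$, $N=1$, $f(r)=e^{-r}$, and
\[
g_{c,p}(\eps)=\frac{\eps}{|c-p|}\quad(c\ne p),\qquad g_{c,c}(\eps)=\eps .
\]
These are control functions, since $f$ is $1$-Lipschitz and $g_{c,p}(\eps)\ge\eps$. Use $T_k=\{0,\frac1k,\dots,1\}$ as a $\frac1k$-net. For $c,p\in T_k$ we have $g_{c,p}(\frac1k)\le1$, with equality for neighbouring points. The three cases above now behave as follows.
\begin{enumerate}
\item For $\Lambda=\{0\}$ and $\Gamma=T_k$ we get $-1\le v^-\le e^{-1/k}-1<0$, whereas $\Pol(\Lambda,A)=e^{-1}$.
\item For $\Gamma=\{0\}$ and $\Lambda=T_k$ we get $1+e^{-1/k}\le v^+\le2$, whereas $\Pol(\conv A,\Gamma)=1$.
\item For $\Lambda=\Gamma=T_k$ we get $-1\le v^-<0$ again, whereas $\Pol(A)=e^{-1/2}$.
\end{enumerate}
In each case the optimal solutions have accumulation points, and none of these has the optimal value. Hence \cite[Theorems~3.8 and~3.9]{RSZ} do not hold for arbitrary control functions.

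Any family can be repaired, however. The function $\omega$ is non-decreasing, subadditive and tends to $0$ at $0$, so it is continuous. Therefore $\min\{g_{c,p},\omega\}$ is again a family of control functions. It satisfies \eqref{eq:rate}, and both of its bounds are at least as tight as those of $g_{c,p}$.

\section{Outlook}

In Section~\ref{sec:mip}, convexity and the monotonicity of $f$ enter only through \eqref{eq:hull}. Theorems~\ref{thm:main} and~\ref{thm:conv} therefore hold, with the same proofs, for any continuous kernel on a product $X\times Y$ of compact metric spaces, with control functions defined on that product. This includes the constrained problem $X=Y=A$, for instance on a sphere. Singular kernels such as Riesz potentials are covered neither here nor in \cite{RSZ}.

For Gaussians the bound \eqref{eq:rate} is linear in the sample widths. In smooth semi-infinite programming the rate of convergence depends on how the boundary is sampled \cite{Sti}. It would be interesting to see whether such a choice of samples, with adapted coefficients, allows substantially smaller programs at the same accuracy.

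\end{document}
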